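\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\vt}{\vartheta}

\title{One extra state makes soft Q-learning\\ dynamically universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The equivalence between policy gradients and soft Q-learning suggests that soft Q-learning is an optimization method. With one state it is: convex duality provides a potential, for any parameterization. We prove that with two states and linear features it can follow any dynamics. Given any finite contextual bandit and any inward-pointing vector field on a ball of its policies, one can add a single state so that, from every initialization, the policy eventually follows that field, up to a constant change of time and an arbitrarily small $C^k$ error. This holds at every temperature, and even when the linear model of the rewards is exact except for an arbitrarily small constant bonus in the added state. On those same instances, policy gradient converges exponentially to the optimal policy.
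\end{abstract}

\section{Introduction and setting}

Entropy-regularized reinforcement learning has two standard ways to train a softmax policy:
\begin{itemize}
\item \emph{Policy gradients} move the logits uphill on the regularized return;
\item \emph{Soft Q-learning} treats the logits as action values and fits them to the data that the policy collects.
\end{itemize}
Schulman, Chen and Abbeel \cite{SCA} showed that the two expected updates differ only by a term that fits the state values. Richemond and Maginnis \cite{RM} derived the agreement of the two optima from the Donsker--Varadhan formula. They attribute the equivalence to convexity, and they ask for a general correspondence between reinforcement learning methods and convex optimization algorithms.

The underlying question is whether soft Q-learning optimizes anything once states share parameters. For linear Q-learning and SARSA with softmax exploration, the literature offers boundedness, existence of fixed points, convergence under additional conditions, and particular examples of oscillation or of multiple fixed points (Section~\ref{sec:related}). We determine, up to approximation, the whole range of possible behavior. Our contributions are:
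\begin{enumerate}
\item With one state, soft Q-learning is a gradient flow up to a change of time. Convexity alone does not explain this, because the property characterizes the softmax (Section~\ref{sec:one}).
\item With two states and linear features, every smooth dissipative flow can be approximated on a globally attracting invariant manifold, with the policy itself as the state variable. This is our main result, Theorem~\ref{thm:main}.
\item The instances can be chosen so that policy gradient converges globally, while sampled soft Q-learning almost surely fails to converge (Section~\ref{sec:pg}).
\end{enumerate}

We work with finite contextual bandits, that is, episodes of length one. A state $s$ is drawn with probability $p_s>0$, and an action $a$ from a finite set earns $r(s,a)$. For a temperature $\beta>0$ and action values $Q_\theta$, $\theta\in\R^d$, put
\[
Z_s=\sum_a e^{Q_\theta(s,a)/\beta},\qquad V_s=\beta\log Z_s,\qquad \pi_\theta(a|s)=e^{Q_\theta(s,a)/\beta}/Z_s .
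\]
The regularized return is $J=\sum_s p_sJ_s$, where $J_s=\E_{\pi_\theta(\cdot|s)}[r-\beta\log\pi_\theta]$. Soft Q-learning draws $s_t\sim p$ and $a_t\sim\pi_{\theta_t}(\cdot|s_t)$, and sets
\begin{equation}\label{eq:sampled}
\theta_{t+1}=\theta_t+\alpha_t\big(r(s_t,a_t)-Q_{\theta_t}(s_t,a_t)\big)\nabla Q_{\theta_t}(s_t,a_t).
\end{equation}
Its mean flow is $\dot\theta=X(\theta)$, with
\[
X=\sum_s p_s\,\E_{\pi_\theta(\cdot|s)}\big[(r-Q_\theta)\nabla Q_\theta\big].
\]
There is no bootstrapping and no off-policy sampling. The same recursion therefore describes Q-learning, SARSA and Monte Carlo control with Boltzmann exploration. With \emph{linear features}, $Q_\theta=\theta\cdot\phi$, freezing the sampling policy would turn it into ordinary least squares.

Substituting $Q_\theta=\beta\log\pi_\theta+V_s$ and using $\E_\pi\nabla\log\pi=0$ gives the equivalence of \cite{SCA}:
\begin{equation}\label{eq:equiv}
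X=\beta\nabla J+\sum_s p_s(J_s-V_s)\nabla V_s .
\end{equation}
Every term here is a gradient except the terms $J_s\nabla V_s$. These are the subject of this paper.

\section{The variational principle with one state}\label{sec:one}

\subsection{Legendre transform and unnormalized policies}

With one state we drop the index $s$. The Gibbs variational principle maximizes the free energy over probability vectors. We use its unnormalized version, associated with the Legendre pair $t\log t-t$ and $e^y$, and evaluate it at the weights $e^{Q_\theta(a)/\beta}$:
\[
\Phi=\beta\sum_a e^{Q_\theta(a)/\beta}\big(r(a)-Q_\theta(a)+\beta\big)=\beta Z\,(J-V+\beta).
\]

\begin{proposition}\label{prop:one}
\textbf{A potential for one state.} For any smooth parameterization, $X=\nabla\Phi/Z$. Hence $\Phi$ increases strictly along every nonconstant solution, and no such solution is periodic. If $Q_\theta$ is analytic in $\theta$, every bounded solution converges.
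\end{proposition}
\begin{proof}
Since $\beta\nabla Z=Z\nabla V$, equation \eqref{eq:equiv} gives
\[
\nabla\Phi=Z(J-V+\beta)\nabla V+\beta Z(\nabla J-\nabla V)=ZX .
\]
Along a bounded solution, $Z$ is bounded above and away from zero. After a change of time, the last claim is \L ojasiewicz's theorem that bounded trajectories of analytic gradient fields converge \cite{Loj}.
\end{proof}

\subsection{The role of Shannon entropy}

Another convex regularizer would replace log-sum-exp by its own Legendre transform $V(q)$, and the softmax by $\pi=\nabla V$. The potential is then lost, even for tabular values.

\begin{proposition}
\textbf{Convexity is not sufficient.} Suppose there are at least three actions. Let $V(q)$ be smooth, convex and not affine, and suppose that $\pi=\nabla V$ is always a positive probability vector. Assume that, for every $r$, the field $\big(\pi_a(q)(r_a-q_a)\big)_a$ is a smooth positive multiple of a gradient. Then $\pi_a\propto\mu_ae^{q_a/\beta}$ for some constants $\beta>0$ and $\mu_a>0$.
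\end{proposition}
\begin{proof}
Put $\delta=r-q$ and $\omega=\sum_a\pi_a\delta_a\,dq_a$. The assumption gives $\omega\wedge d\omega=0$. Writing $V_{ab}$ for second derivatives, this means that for distinct $a,b,c$,
\[
\pi_a\delta_aV_{bc}(\delta_c-\delta_b)+\pi_b\delta_bV_{ca}(\delta_a-\delta_c)+\pi_c\delta_cV_{ab}(\delta_b-\delta_a)=0 .
\]
At any $q$, choose $r$ so that $\delta_a=\delta_c=1$ and $\delta_b=0$. We get $\pi_aV_{bc}=\pi_cV_{ab}$. Thus $V_{ab}/(\pi_a\pi_b)$ takes one value $-\kappa(q)$ on all pairs $a\ne b$. The rows of the Hessian sum to zero, so $\nabla^2V=\kappa(\operatorname{diag}\pi-\pi\pi^\top)$ and
\[
d\log(\pi_a/\pi_b)=\kappa\,d(q_a-q_b).
\]
Differentiating gives $d\kappa\wedge d(q_a-q_b)=0$ for all pairs. With three actions this forces $d\kappa=0$. Since $V$ is convex and not affine, $\kappa>0$, and we take $\beta=1/\kappa$.
\end{proof}

\section{Universality with one extra state}\label{sec:main}

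Fix a finite contextual bandit, which we call the \emph{base}, and a temperature $\beta>0$. Let $D$ be its number of state-action pairs. Let $\cH\subset\R^D$ be the space of tables that sum to zero in each state, and suppose $n=\dim\cH\ge1$. The formula
\[
\pi(a|s)\propto e^{(r(s,a)+x(s,a))/\beta}
\]
identifies $\cH$ with the set of all policies of full support. The optimal policy is $x=0$.

An \emph{extension} of the base is a bandit with one added state $\dagger$ and linear features in $\R^d$, $d\ge D$. The base states have probabilities $\rho p_s$ and keep their actions and rewards. Their features are one-hot, so their action values are the first $D$ parameters. The added state has probability $1-\rho$ and finitely many actions. Put $\theta^*=(r,0)\in\R^D\times\R^{d-D}$, and decompose
\[
\theta-\theta^*=(x,\zeta)\in\cH\oplus\cH^\perp=\R^d .
\]
Then $x$ is exactly the policy that the learner uses in the base.

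Now fix a closed ball $B=\{|x|\le R_0\}\subset\cH$ and a smooth vector field $F$ on $\cH$ with $x\cdot F(x)<0$ on $\partial B$. Fix also an integer $k\ge1$ and $\varepsilon>0$. We say that an extension \emph{realizes} $F$ if there are $\tau>0$, a $C^k$ map $h:B\to\cH^\perp$, and a field $\tilde F$ that points inward on $\partial B$ and satisfies $\|\tilde F-F\|_{C^k(B)}<\varepsilon$, such that:
\begin{itemize}
\item[(i)] the graph $\cG=\{\theta^*+(x,h(x)):x\in B\}$ is forward invariant for $\dot\theta=X(\theta)$, and the flow on it is $\dot x=\tau\tilde F(x)$;
\item[(ii)] $\cG$ attracts every bounded subset of $\R^d$ uniformly, and every solution converges exponentially to a solution that lies in $\cG$ for all large times.
\end{itemize}

\begin{theorem}\label{thm:main}
\textbf{Universality of soft Q-learning.} For every base and all $\beta,B,F,k,\varepsilon$ as above:
\begin{itemize}
\item[(a)] For every $\rho\in(0,1)$, there is an extension with this $\rho$ and with $d=D+2n$ that realizes $F$.
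\item[(b)] For every $c\ne0$, there is an extension with $d=D+2n+1$ that realizes $F$ and in which
\[
r(s,a)=\theta^*\cdot\phi(s,a)+c\,\mathbf 1\{s=\dagger\}\qquad\text{for all }s,a .
\]
\end{itemize}
\end{theorem}

Taking a base with one state and $n+1$ arms, we realize every such field in dimension $n$ with two states and at most $3n+2$ features. By Proposition~\ref{prop:one}, two states are necessary.

For the proof, dividing parameters and rewards by $\beta$ lets us assume $\beta=1$. We also decrease $\varepsilon$ so that every field within $\varepsilon$ of $F$ points strictly inward on $\partial B$. Write $\vt=\theta-\theta^*\in\R^{D+2n}$. Let $u(x)$ be the return $J$ of the base. Let $Y$ be the soft Q-learning field of the base alone, padded with $2n$ zeros. Its components are $-p_s\pi(a|s)\vt_{s,a}$. Together with \eqref{eq:equiv}, this gives
\begin{equation}\label{eq:Y}
\vt\cdot Y\le0,\qquad Y=\nabla u+\sum_sp_s(J_s-V_s)\nabla V_s ,
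\end{equation}
where the sum is over base states.

\subsection{The return as an observable}

We have $\nabla u(x)=-C(x)x$, where $C$ is block diagonal with blocks $p_s(\operatorname{diag}\pi_s-\pi_s\pi_s^\top)$. This matrix is positive definite on $\cH$. So $u$ has a single critical point, and it is nondegenerate. We first show that, after a small change of $F$, the return and its time derivatives determine the policy locally. This is a variant of Takens' theorem \cite{Takens} in which the observable is prescribed. Set $m=2n$.

\begin{proposition}\label{prop:obs}
\textbf{Observability.} After an arbitrarily small perturbation of $F$ in $C^k(B)$, the map $(u,Lu,\dots,L^{m-1}u)$, where $L=F\cdot\nabla$, is an immersion on $B$.
\end{proposition}
\begin{proof}
By Sard's theorem, adding a small constant to $F$ makes its zeros in $2B$ nondegenerate, hence finite in number. Near each zero $x_0$, add a bump function times a small linear function of $x-x_0$. This makes the eigenvalues of $DF(x_0)$ distinct and leaves the zero set unchanged.

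Let $q$ range over a small open neighborhood of zero in the space of polynomial maps $\cH\to\cH$ of degree at most $m$. Then $S_q=\mathrm{id}+q$ embeds $2B$, and $S_q(\operatorname{int}2B)\supset B$. Put $u_q=u\circ S_q$. Let $\mathcal O(q,x)$ be the $m\times n$ matrix with rows $d(L^iu_q)(x)$, $0\le i<m$.

The derivative of $u_q$ with respect to $q$, in the direction $q'$, is the function $(\nabla u\circ S_q)\cdot q'$. At any point $x$, these functions attain every $m$-jet with zero constant term. Indeed, their jets form the ideal generated by the components of $\nabla u\circ S_q$. Either one of these components is nonzero at $x$, or, by nondegeneracy, they are local coordinates centered at $x$.

Suppose $F(x)\ne0$, and take local coordinates in which $L=\partial_1$. The entries $\partial_j\partial_1^iu_q$ of $\mathcal O$ are then distinct partial derivatives of orders between $1$ and $m$. So $q\mapsto\mathcal O(q,x)$ is a submersion. The matrices of rank less than $n$ form finitely many submanifolds of codimension at least $m-n+1>n$. By parametric transversality, for almost every $q$ the matrix $\mathcal O(q,x)$ has rank $n$ at all such $x\in\operatorname{int}2B$.

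At a zero $x_0$, the rows are $du_q(x_0)DF(x_0)^i$. They have rank $n$ unless $du_q(x_0)$ annihilates one of the $n$ complex eigenlines of $DF(x_0)$. Since $q\mapsto du_q(x_0)$ is a submersion, this excludes only a null set of $q$.

Choose a small $q$ outside these null sets. Replace $F$, near $B$, by its push-forward under $S_q$.
\end{proof}

\subsection{A model flow}

Next we obtain the desired dynamics from a field of the form $\nabla\Psi+Y$, with $\Psi$ an arbitrary smooth potential. The idea comes from observer theory \cite{KK,AP}. Linear filters $\dot T_j=-\lambda_jT_j+u$, all driven by one scalar signal $u$, follow a gradient field plus the single term $u\nabla\sum_jT_j$. This has the form of the term $J\nabla V$ in \eqref{eq:equiv}.

\begin{proposition}\label{prop:model}
\textbf{Model flow.} There are a smooth compactly supported map $E:\cH\to\cH^\perp$, a smooth field $f$ on $\cH$, and $N>0$ such that
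\[
\|N^2f-F\|_{C^k(B)}<\varepsilon/2,\qquad x\cdot f(x)<0\quad\text{for }|x|\ge R_0,
\]
with the following property. Put $\eta=\zeta-E(x)$ and $\BB=\{|\vt|\le R\}$. For every sufficiently large $R$ and every $\kappa>0$, there is a smooth $\Psi$ such that $W=\nabla\Psi+Y$ satisfies:
\begin{itemize}
\item[(W1)] $W$ is tangent to the graph $\{\eta=0\}$, and the flow on it is $\dot x=f(x)$;
\item[(W2)] $\eta\cdot\dot\eta\le-\kappa|\eta|^2$ on $\BB$;
\item[(W3)] $\vt\cdot\nabla\Psi<0$ on $\partial\BB$.
\end{itemize}
\end{proposition}
\begin{proof}
We may assume the conclusion of Proposition~\ref{prop:obs}, since all approximation errors below can be made arbitrarily small.

\emph{Step 1: filters.} Let $M=2m(k+1)+1$. For large $\lambda$ and $1\le j\le m$, define near $B$
\[
T_j=\sum_{i=0}^{M-1}(-1)^i(j\lambda)^{-i-1}L^iu .
\]
The sum telescopes under $L+j\lambda$, so
\begin{equation}\label{eq:filter}
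LT_j=-j\lambda T_j+u+(-1)^{M-1}(j\lambda)^{-M}L^Mu .
\end{equation}
The Vandermonde matrix $(j^{-i-1})_{1\le j\le m,\,0\le i<m}$ is invertible. By Proposition~\ref{prop:obs}, the terms of $T$ with $i<m$ therefore have a differential whose least singular value is at least a positive constant times $\lambda^{-m}$. The remaining terms are $O(\lambda^{-m-1})$ in $C^1(B)$. So the least eigenvalue of $\Gamma=DT^\top DT$ is at least a positive constant times $\lambda^{-2m}$. Since $\|\Gamma\|_{C^k(B)}=O(1)$, differentiating the inverse gives $\|\Gamma^{-1}\|_{C^k(B)}=O(\lambda^{2m(k+1)})$.

Put $\nu=\sum_jT_j$ and $\psi_0=-\frac12\sum_jj\lambda T_j^2$. By \eqref{eq:filter},
\[
\Gamma F=\sum_j(LT_j)\nabla T_j=\nabla\psi_0+u\nabla\nu+O(\lambda^{-M})\quad\text{in }C^k(B).
\]
Hence
\begin{equation}\label{eq:approx}
\Gamma^{-1}(\nabla\psi_0+u\nabla\nu)=F+O(\lambda^{-1})\quad\text{in }C^k(B).
\end{equation}
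Fix a large $\lambda$.

\emph{Step 2: the graph.} The coordinate $\zeta$ consists of one additive constant for each base state, and of the $m$ extra parameters. Adding a constant to the action values of a state shifts $V_s$ by that constant and does not change the policy. So there is a smooth choice $v(x)$ of these constants, written in orthonormal coordinates, for which $V_s=\nu(x)$ in every base state.

Near $B$, set $E=(v,NT)$ and $\psi_1=\psi_0-u+\nu^2/2$. Extend both smoothly with compact support. Let $\chi$ be smooth, zero on $(-\infty,R_0^2]$, with $\chi'>0$ on $(R_0^2,\infty)$. For $K_1>0$, define
\[
\iota(x)=(x,E(x)),\qquad A=D\iota^\top D\iota,\qquad \psi=\psi_1-K_1\chi(|x|^2),
\]
\begin{equation}\label{eq:f}
f=A^{-1}\big(\nabla\psi+D\iota^\top (Y\circ\iota)\big).
\end{equation}
On $B$, equation \eqref{eq:Y} gives $D\iota^\top(Y\circ\iota)=\nabla u+(u-\nu)\nabla\nu$. Thus
\[
N^2f=\big(\Gamma+N^{-2}(I+Dv^\top Dv)\big)^{-1}(\nabla\psi_0+u\nabla\nu)\quad\text{on }B .
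\]
By \eqref{eq:approx}, we can fix $N$ so large that $\|N^2f-F\|_{C^k(B)}<\varepsilon/2$.

The term with $K_1$ contributes $-2K_1\chi'(|x|^2)\,x^\top A^{-1}x$ to $x\cdot f$, and this is negative outside $B$. The remaining contribution is negative near $\partial B$ by continuity. It is nonpositive outside the supports of $E$ and $\psi_1$, by \eqref{eq:Y}. On the compact region in between, a large $K_1$ dominates it. Hence $x\cdot f<0$ for $|x|\ge R_0$.

\emph{Step 3: the potential.} Let $Y_\zeta$ be the $\zeta$-component of $Y$, and set
\[
\Psi_0=\psi(x)+\big(DE(x)f(x)-Y_\zeta(\iota(x))\big)\cdot\eta,\qquad \Psi=\Psi_0-\tfrac K2|\eta|^2 .
\]
On the graph, the vector $W-D\iota f$ has zero $\zeta$-component. It is also annihilated by $D\iota^\top=(I,DE^\top)$, by \eqref{eq:f} and $\Psi\circ\iota=\psi$. So it vanishes, which is (W1).

The contribution of $\nabla\Psi_0+Y$ to $\dot\eta$ is smooth and vanishes on the graph. On $\BB$ it is therefore bounded by $C_R|\eta|$, with $C_R$ independent of $K$. The penalty contributes $-K(I+DE\,DE^\top)\eta$. So (W2) holds for $K\ge\kappa+C_R$.

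Finally,
\[
\vt\cdot\nabla\tfrac12|\eta|^2=(\zeta-DE(x)x)\cdot(\zeta-E(x)).
\]
Let $R_1>R_0$ be such that $E$ and $\psi_1$ are supported in $\{|x|<R_1\}$. For $|x|\ge R_1$, this expression equals $|\zeta|^2$. For large $R$, it is positive on the rest of $\partial\BB$, because $|\zeta|$ is large there. At its zeros on $\partial\BB$ we thus have $\zeta=0$ and $\vt\cdot\nabla\Psi_0=x\cdot\nabla\psi<0$. By compactness, (W3) holds for large $K$.
\end{proof}

The model flow survives perturbation. We use the following case of the persistence theorem for normally hyperbolic invariant manifolds (\cite[Theorem~4.1]{HPS}; see also \cite{Fen}).

\begin{quote}
Let $U_0$ be a smooth field on $\mathbb T^n\times\{|\eta|\le1\}$ that is tangent to $\{\eta=0\}$, and whose restriction to this flat torus has Lipschitz constant $\ell$. Suppose $\eta\cdot\dot\eta\le-\kappa|\eta|^2$ with $\kappa>k\ell$. Then there is $\delta_0>0$ such that every smooth field $U$ sufficiently $C^k$-close to $U_0$ has an invariant $C^k$ graph $\eta=h_U(x)$, with $h_U\to0$ in $C^k$ as $U\to U_0$. This graph attracts $\{|\eta|\le\delta_0\}$ uniformly, and each orbit starting in that set converges exponentially to an orbit on the graph.
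\end{quote}

\begin{proposition}\label{prop:persist}
\textbf{Global persistence.} Let $f$ and $N$ be as above. Let $W$ be a smooth field satisfying (W1) and (W2), with $\zeta$ of any dimension. Suppose that $\BB$ contains $\{|x|\le2R_0,\ |\eta|\le1\}$, and that $\kappa$ exceeds a constant depending only on $f,R_0,k$. Let $U$ be a smooth field on the whole space such that
\begin{equation}\label{eq:inward}
\vt\cdot U(\vt)<0\qquad\text{for all }|\vt|\ge R .
\end{equation}
If $U$ is sufficiently close to $W$ in $C^k(\BB)$, its flow satisfies (i) and (ii) with $\tau=N^{-2}$.
\end{proposition}
\begin{proof}
Take a cutoff $0\le\chi_0\le1$ that equals one on $B$ and is supported in $\operatorname{int}2B$. In the coordinates $(x,\eta)$, replace $U$ by $\chi_0U+(1-\chi_0)(0,-\kappa\eta)$, and do the same for $W$. Regard $x$ as a point of a flat torus containing $2B$. The quoted theorem applies once $\kappa>k\operatorname{Lip}(\chi_0f)$.

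Put $h=E+h_U$ on $B$. Let $\tilde F$ be $N^2$ times the $x$-component of $U$ on the graph of $h$. As $U\to W$, we have $\tilde F\to N^2f$ in $C^k(B)$. Over $B$ the field was not modified, so (i) holds.

By compactness, for small $\delta\le\delta_0$ the field $W$ satisfies $x\cdot\dot x<0$ on
\[
\BB\cap\{|\eta|\le\delta,\ |x|\ge R_0-\delta\}.
\]
By (W2), it satisfies $\eta\cdot\dot\eta<0$ on $\BB\cap\{|\eta|\ge\delta\}$. Both sets are compact, so both strict inequalities persist for $U$. Together with \eqref{eq:inward}, they show that each solution enters, and never again leaves, first $\BB$, then $\{|\eta|\le\delta\}$, and then $\{|x|\le R_0-\delta\}$. The entry times are uniform on bounded sets. From then on the solution is an orbit of the modified field. The orbit on the graph to which it converges must eventually lie over $B$. This proves (ii).
\end{proof}

\subsection{Proving universality}

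The added state will supply the potential $\Psi$. Each of its actions contributes one exponential, so we first approximate $\Psi$ by a sum of exponentials, keeping control on the whole space.

\begin{proposition}\label{prop:exp}
\textbf{Confining exponential sums.} If $\Psi$ satisfies (W3), there are finite sums
\[
G(\vt)=\sum_jg_je^{\vt\cdot\xi_j},\qquad g_j\ne0,
\]
arbitrarily close to $\Psi$ in $C^{k+1}(\BB)$, such that $\vt\cdot\nabla G<0$ for all $|\vt|\ge R$. The exponents $\xi_j$ include a positive and a negative multiple of every coordinate vector.
\end{proposition}
\begin{proof}
Let $\mathcal C$ be the cube $\{|\vt|_\infty\le R+2\}$. Subtract from $\Psi$ a large multiple of a smooth radial function that vanishes on $\BB$ and has positive radial derivative outside it. Then $\vt\cdot\nabla\Psi<0$ on $\mathcal C\setminus\operatorname{int}\BB$. By the Weierstrass theorem in the variables $e^{\vt_i}$, we can approximate this function in $C^{k+1}(\mathcal C)$ by an exponential sum $G_0$ that satisfies the same inequality. Set
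\[
G=G_0-e^{-\Lambda(R+1)}\sum_i\cosh(\Lambda\vt_i).
\]
As $\Lambda\to\infty$, the subtracted function tends to zero in $C^{k+1}(\BB)$. Applying $\vt\cdot\nabla$ to it gives a function that is nonnegative everywhere. When $t=|\vt|_\infty\ge R+2$, that function is at least
\[
\tfrac14\Lambda t\,e^{\Lambda(t-R-1)}\ge\tfrac14\Lambda t\,e^{\Lambda t/(R+2)} .
\]
For large $\Lambda$, this exceeds $|\vt\cdot\nabla G_0|\le Cte^{Ct}$ for all such $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $E,f,N$ from Proposition~\ref{prop:model}. Choose $R$ and $\kappa$ large enough for Propositions~\ref{prop:model} and~\ref{prop:persist}, and fix $\Psi$ and $W$. In both parts we then choose $G$ close to $\Psi$. After that we choose numbers $b_j$ of large modulus, with the sign of $g_j$, and put
\[
\mu_j=g_j/b_j>0,\qquad \omega=\rho/(1-\rho).
\]
The added state has a \emph{null} type of action, and one further type for each term of $G$. Each type may be repeated. So we may prescribe any positive rational ratio between the number of actions of type $j$ and the number of null actions.

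\emph{Part (a).} Null actions have feature $0$ and reward $0$. Type $j$ has feature $\xi_j$, reward $\theta^*\cdot\xi_j+b_j$, and ratio $\omega\mu_je^{-\theta^*\cdot\xi_j}$. This ratio is rational for a dense set of $b_j$. With $\Delta_j=\vt\cdot\xi_j$, the mean field is exactly
\[
\frac X\rho=Y+\frac{\nabla G-\sum_j\mu_je^{\Delta_j}\Delta_j\xi_j}{1+\omega\sum_j\mu_je^{\Delta_j}} .
\]
The inner product of $\vt$ with the numerator is $\vt\cdot\nabla G-\sum_j\mu_je^{\Delta_j}\Delta_j^2$. By \eqref{eq:Y} and Proposition~\ref{prop:exp}, the field $X/\rho$ satisfies \eqref{eq:inward}. As $\min_j|b_j|\to\infty$, it tends to $Y+\nabla G$ in $C^k(\BB)$. Proposition~\ref{prop:persist} proves (a), with $\tau=\rho/N^2$.

\emph{Part (b).} We now replace the large rewards $b_j$ by one more parameter. The bonus $c$ will hold this parameter near a nonzero value, at which it mispredicts the reward of type $j$ by $b_j$.

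Add a coordinate $z$ with unit vector $\mathbf e_0$. Write $\Theta=(z,\vt)$ and $\BB'=\{|\Theta|\le R\}$. By (W3) and compactness, we can fix $K_0\ge\kappa$ such that $-K_0z^2+\vt\cdot\nabla\Psi<0$ on $\partial\BB'$. The field $W'=(-K_0z,W)$ satisfies (W1) and (W2) on $\BB'$, with $z$ counted as a component of $\eta$.

Choose $G$ close to $\Psi$. Then
\begin{equation}\label{eq:limitrad}
-K_0z^2+\vt\cdot\nabla G<0\qquad\text{for all }|\Theta|\ge R .
\end{equation}
For $|\vt|\ge R$ this is Proposition~\ref{prop:exp}. For $|\vt|\le R$ it follows from the inequality on $\partial\BB'$ by increasing $|z|$. Append to $G$ two terms with exponent $0$ and coefficients $1$ and $-1$. They do not change $G$.

Next fix the $b_j$, with $|b_j|>|c|$ large and $\mu_je^{b_j-\theta^*\cdot\xi_j}$ rational. Last, let $\rho$ be a small rational number. Put $c_j=1-b_j/c$ and $\sigma=\sqrt{K_0\rho}$, and define the added state by
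\[
\begin{array}{c|c|c|c}
\text{type}&\text{feature}&\text{reward}&\text{ratio}\\\hline
\text{null}&\sigma\mathbf e_0&c&1\\
j&\xi_j+\sigma c_j\mathbf e_0&\theta^*\cdot\xi_j+c&\omega\mu_je^{b_j-\theta^*\cdot\xi_j}
\end{array}
\]
The rewards have the required form, because $\theta^*\cdot\mathbf e_0=0$.

Center the parameters by writing $\theta=\theta^*+(c/\sigma)\mathbf e_0+\Theta$. This does not affect $x$. Put $y=\sigma z$ and $\Delta_j=c_jy+\vt\cdot\xi_j$. The residual $r-Q_\theta$ equals $-y$ for null actions and $b_j-\Delta_j$ for type $j$. The total probabilities of these types are $e^y/S$ and $\omega\mu_je^{\Delta_j}/S$, where $S=e^y+\omega\sum_j\mu_je^{\Delta_j}$. Hence
\begin{align*}
X_z/\rho&=\frac1S\Big(-(1-\rho)K_0ze^y+\sigma\sum_j\mu_jc_je^{\Delta_j}(b_j-\Delta_j)\Big),\\
X_\vt/\rho&=Y+\frac1S\sum_j\mu_je^{\Delta_j}(b_j-\Delta_j)\xi_j .
\end{align*}
As $\rho\to0$, the field $X/\rho$ converges, in $C^k$ on compact sets of $\Theta$, to
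\[
W_b=\Big(-K_0z,\ \ Y+\nabla G-\sum_j\mu_je^{\vt\cdot\xi_j}(\vt\cdot\xi_j)\xi_j\Big).
\]
Choosing $G$, the $b_j$ and $\rho$ in this order therefore makes $X/\rho$ as close to $W'$ in $C^k(\BB')$ as we wish. Moreover, $\Theta\cdot W_b<0$ for $|\Theta|\ge R$, by \eqref{eq:Y} and \eqref{eq:limitrad}.

It remains to prove \eqref{eq:inward} for $X$ on the whole unbounded region. By \eqref{eq:Y},
\begin{equation}\label{eq:rad}
\Theta\cdot X\le\frac{-(1-\rho)y^2e^y+\rho P(y,\vt)}S,\qquad P=\sum_j\mu_je^{\Delta_j}\Delta_j(b_j-\Delta_j).
\end{equation}
The function $P$ of $(y,\vt)$ does not depend on $\rho$. The two appended terms have $\xi_j=0$ and values of $c_j$ of opposite signs. With Proposition~\ref{prop:exp}, this shows that the vectors $(c_j,\xi_j)$ positively span the space. So $\max_j\Delta_j\to+\infty$ as $|(y,\vt)|\to\infty$. Each summand of $P$ is bounded above and tends to $-\infty$ as $\Delta_j\to+\infty$. Thus $P\to-\infty$.

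Suppose $\rho\le1/2$ and $\Theta\cdot X\ge0$. Then $P\ge0$, so $(y,\vt)$ lies in a compact set independent of $\rho$. On that set, \eqref{eq:rad} gives $y^2\le C\rho$, that is, $z^2\le C/K_0$. Hence all such $\Theta$ lie in one compact set independent of $\rho$. On the part of this set where $|\Theta|\ge R$, the function $\Theta\cdot X/\rho$ converges uniformly to $\Theta\cdot W_b<0$. So \eqref{eq:inward} holds for small $\rho$, and Proposition~\ref{prop:persist} proves (b).
\end{proof}

\subsection{Interpretation}

The construction has three parts:
\begin{enumerate}
\item Rarely chosen actions in the added state contribute an almost arbitrary gradient.
\item That gradient confines the parameters to a graph, on which the extra parameters record filtered versions of the return.
\item The value-fitting term in \eqref{eq:equiv} feeds the return into these filters, and so drives the prescribed motion.
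\end{enumerate}

Any behavior that persists under small $C^k$ perturbations therefore occurs exactly in two-state soft Q-learning. This includes hyperbolic limit cycles and hyperbolic chaotic attractors. With four arms in the base and eleven features, the policy can follow the Lorenz equations to any prescribed accuracy in the vector field. Since (ii) covers every initial condition, the choice of initialization offers no protection. Taking $r=0$ in the base and $|c|\ll\beta$ in part (b) also shows that no temperature threshold depending only on the size of the rewards ensures convergence.

The theorem gives no bound on the number of added actions, on their features, or on $1/\tau$. In part (a) the added rewards may be large. In part (b) the base is visited rarely, and this is unavoidable for small $c$. Indeed,
\[
\frac{d}{dt}\,\tfrac12|\theta-\theta^*|^2\le\frac{c^2}4-\rho\sum_{s\ne\dagger}p_s\,\E_{\pi_\theta(\cdot|s)}(Q_\theta-r)^2 ,
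\]
so the long-run mean squared error in the base is at most $c^2/(4\rho)$.

\section{Policy optimality and sampled updates}\label{sec:pg}

A bonus that does not depend on the action leaves the maximizer in the Gibbs variational principle unchanged. It also leaves the policy gradient unchanged, and this separates the two methods.

\begin{proposition}
\textbf{Policy gradients on the same instances.} In the extensions constructed for Theorem~\ref{thm:main}(b), every solution of $\dot\theta=\nabla J(\theta)$ converges exponentially to $\theta^*$, and $\pi_{\theta^*}$ is the optimal policy. If the bonus is removed and nothing else is changed, every solution of $\dot\theta=X(\theta)$ also converges exponentially to $\theta^*$.
\end{proposition}
\begin{proof}
In each state $\pi_{\theta^*}\propto e^{r/\beta}$, which is optimal by the Gibbs variational principle. The bonus drops out of covariances, so
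\[
\beta\nabla J=-\E_s\big[\operatorname{Cov}_{\pi_\theta(\cdot|s)}(\phi)\big](\theta-\theta^*).
\]
Without the bonus, $X=-\E[\phi\phi^\top](\theta-\theta^*)$. The features of the added state positively span $\R^d$, so no nonzero linear functional is constant on them. Both matrices are therefore positive definite at every $\theta$. Along either flow $|\theta-\theta^*|$ decreases, so the solution stays in a compact ball. On that ball the least eigenvalue is bounded away from zero.
\end{proof}

The conclusions of Theorem~\ref{thm:main} also carry over to the sampled algorithm. We use two standard facts about a recursion $\theta_{t+1}=\theta_t+\alpha_t(X(\theta_t)+\epsilon_t)$ with smooth $X$, martingale differences $\epsilon_t$, and $\alpha_t=t^{-\gamma}$, $1/2<\gamma\le1$.
\begin{itemize}
\item If the iterates are bounded and $\sum_t\alpha_t\epsilon_t$ converges, they form an \emph{asymptotic pseudotrajectory}: on the clock $\sum_t\alpha_t$, they follow the mean flow over windows of any fixed length, with error tending to zero. Their limit set is compact and invariant \cite[Proposition~4.1 and Theorem~5.7]{Ben}.
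\item Suppose $DX$ has an eigenvalue with positive real part at a zero $\hat\theta$ of $X$. Suppose also that, near $\hat\theta$, the noise is bounded and $\E[(v\cdot\epsilon_t)_+\mid\text{past}]$ is bounded below by a positive constant, uniformly over unit vectors $v$. Then $\theta_t\to\hat\theta$ with probability zero \cite[Theorem~1]{Pem}.
\end{itemize}

\begin{proposition}
\textbf{The sampled algorithm.} The extensions in Theorem~\ref{thm:main} can be chosen so that the following holds for \eqref{eq:sampled}, with these step sizes and any initialization. Almost surely, the iterates are bounded, form an asymptotic pseudotrajectory, and approach $\cG$. Suppose in addition that every zero of $F$ in $B$ is nondegenerate and has an eigenvalue with positive real part, and that $\varepsilon$ is small enough. Then, almost surely, the policy in the base does not converge.
\end{proposition}
\begin{proof}
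Let $\mathcal L$ be the squared distance to the absorbing ball $\BB$, or $\BB'$ in part (b). Its gradient is Lipschitz, and $\nabla\mathcal L\cdot X\le0$ by \eqref{eq:inward}. The sampled update grows at most linearly in $\theta$. Hence
\[
\E[1+\mathcal L(\theta_{t+1})\mid\text{past}]\le(1+C\alpha_t^2)(1+\mathcal L(\theta_t)).
\]
Since $\sum_t\alpha_t^2<\infty$, supermartingale convergence shows that the iterates are almost surely bounded. The martingale $\sum_t\alpha_t\epsilon_t$ then has finite predictable quadratic variation, so it converges. The first fact applies. By (ii), every compact invariant set lies in $\cG$.

If the base policy converges, then $x$ converges. So does $\theta_t$, because it approaches the graph $\cG$. The limit is a zero of $X$ lying over a zero of $\tilde F$. For small $\varepsilon$, there are finitely many such zeros, and each has an eigenvalue with positive real part.

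In the construction we may take the $|b_j|$ so large, and then in part (b) $\rho$ so small, that $b_j-\Delta_j\ne0$ on the absorbing ball for all $j$. The possible updates at any zero of $X$ then span $\R^d$. They also have mean zero, so in every direction $v$ their positive part has positive expectation. By continuity and compactness of the unit sphere, the noise condition holds near each zero. The second fact finishes the proof.
\end{proof}

For example, take a three-armed base and $F(x)=(1-|x|^2)x+(-x_2,x_1)$ on the disk of radius two. Part (b) gives a problem with two states and eight features. On it, policy gradient flow converges from every initialization, and sampled soft Q-learning converges with probability zero.

\section{Related work}\label{sec:related}

The connection between entropy-regularized policy gradients and value fitting was developed in \cite{PGQ,PCL,SQL,SCA}. Identity \eqref{eq:equiv} is from \cite{SCA}, and the convex-dual viewpoint that we start from is that of \cite{RM}. Theorem~\ref{thm:main} contradicts neither. The agreement of optima concerns unrestricted action values, and the identity between updates includes the value-fitting term.

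With linear features and smooth exploration, de Farias and Van Roy \cite{dFVR} proved that fixed points exist. Convergence is known when the policy depends weakly enough on the parameters \cite{PP,MMR}. Boundedness results for related exploration rules appear in \cite{ZTL,Meyn,LXZ}. On the negative side, Gordon \cite{Gordon} found chattering in SARSA, and Zhang et al.\ \cite{ZTL} observe it with softmax exploration. Gopalan and Thoppe \cite{GT} analyze the failure modes of $\epsilon$-greedy learning. Mehta and Meyn \cite{MM} exhibit two solutions of the projected Bellman equation even when the true Q-function is in the linear class. These are the closest negative results that we know. Each exhibits particular behaviors, whereas Theorem~\ref{thm:main} gives a dense set of all dissipative flows. Chaos has been observed when several learners interact \cite{BDK}, and Andrade, Frongillo and Piliouras \cite{AFP} showed that replicator dynamics in matrix games can approximate arbitrary dynamical systems. Our result concerns one learner in a fixed environment.

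The form of the theorem follows Smale's theorem on competing species \cite{Smale} and the Sonnenschein--Mantel--Debreu theorem \cite{Debreu}, in which individually optimizing agents have arbitrary aggregate behavior. Adding a low-rank term to a gradient system to obtain complicated dynamics has a precedent in Fiedler and Pol\'a\v cik \cite{FP}. Prescribing a potential along an embedded manifold is also the method of Tao \cite{Tao} for potential wells. The genericity argument adapts \cite{Takens}. The filters and their high-gain expansion come from the theory of nonlinear Luenberger observers \cite{KK,AP}.

\section{Further work}

The construction relies on rare actions with large features. It would be useful to know which dynamics remain possible when the number of actions or the conditioning of the features is bounded, and how the time scale $\tau$ must depend on $F$. Any general correspondence between soft Q-learning and optimization needs restrictions of some kind, and Theorem~\ref{thm:main} shows that linear features, on-policy data, small approximation error and high temperature are not sufficient, even together. A second question is whether a regularizer other than Shannon entropy is already universal with one state.

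\end{document}
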